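\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{observation}[definition]{Observation}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\bd}{\operatorname{bd}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\hash}{\operatorname{hash}}
\newcommand{\F}{\mathbb F}

\title{Hashing Modulo Context-Sensitive $\alpha$-Equivalence Under Edits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blaauwbroek, Ol\v s\'ak and Geuvers hash all subterms of a fixed $\lambda$-term
modulo context-sensitive $\alpha$-equivalence in $O(n\log n)$ time. A single
edit can invalidate a linear number of these hashes. We give a randomized hash
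for the same equivalence that remains available while the term changes. For
terms with at most $N$ nodes, a local edit takes $O(\log^2N)$ time, and the
current hash of any subterm is returned in $O(\log^3N)$ time. Replacing a
subterm of size $s$ by one of size $s'$, at any depth, takes $O(s+s')$ local
edits. A second data structure also moves open subterms across binders and
rebinds groups of variables, as long as scopes are respected. It takes
$O(\sqrt N\log^2N)$ time per operation, and for this set of operations the
exponent $1/2$ is optimal under the online matrix-vector conjecture. The time
bounds are expected and amortized, for operations chosen independently of the
random seed. Equivalent subterms always receive the same hash, and two fixed
inequivalent subterms collide with probability $O(N/p)$ when hashes are taken
modulo a prime $p$. On a fixed term, all hashes are computed in linear time.
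\end{abstract}

\section{Introduction}

Add to the syntax tree of a $\lambda$-term an edge from each variable to its
binder. Two subterms are \emph{context-sensitively $\alpha$-equivalent} if they
are bisimilar in the resulting graph. Blaauwbroek, Ol\v s\'ak and
Geuvers~\cite{BOG} introduced this relation and gave an $O(n\log n)$ algorithm
that labels every subterm with a hash respecting it.

Their algorithm applies to a term that does not change. Compilers and proof
assistants, however, spend much of their time rewriting terms. We extend the
hashing theorem to that setting, at a cost per edit that is far below the cost
of hashing the term again.

\subsection{Problem Description}

Let $A$ and $B$ be closed terms, and consider
\[
  (\lambda x.\ x\ x\cdots x\ A)\ (\lambda y.\ y\ y\cdots y\ B),
\]
with equally many occurrences of $x$ and $y$. The occurrences of $x$ are
equivalent to those of $y$ exactly when $A$ and $B$ are $\alpha$-equivalent.
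Changing one leaf of $B$ can therefore force $\Theta(n)$ hashes to change.
Because of this dependence on the context, the authors of~\cite{BOG} rule out a
compositional scheme for their relation. They list the ability to maintain
hashes during rewriting as an advantage of the scheme of Maziarz et
al.~\cite{Maziarz} for ordinary $\alpha$-equivalence.

The example shows that we cannot afford to store a hash in every node. It leaves
open whether the current hash of a node can be produced quickly on request. The
difficulty is that the class of a subterm depends on the binders of its free
variables, then on the binders of their free variables, and so on. In
\[
  \lambda x_1.\ \lambda x_2.\ x_1\ (\lambda x_3.\ x_2\ (\lambda x_4.\ x_3\ (\cdots)))
\]
this chain has linear length. An edit near the bottom changes the class of every
binder on it.

\subsection{Equivalence through Anchors}

We divide the nodes into $O(\log N)$ \emph{levels} by the size of their
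subterms. From the chain of binders on which a subterm depends, we keep only the
highest node of each level. We call these nodes \emph{anchors}. The nodes below
an anchor that share its level form a single path, so a binder on the chain is
identified by its level and its offset from an anchor. This turns the recursive
dependence between hashes into $O(\log^2N)$ weighted sums over variables.

The sums must be corrected when a binder changes level, and a binder may have
many variables. We shift the level boundaries at random. A local edit then
changes the level of only $O(\log N)$ variables in expectation.

\subsection{Stored Hashes versus Hashes on Request}

Our scheme compares with the two earlier ones as follows.
\begin{itemize}
\item The scheme of~\cite{BOG} has no update procedure, and running it again
  takes $O(n\log n)$ time. We handle local edits in polylogarithmic time, for
  the same equivalence.
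\item The update bound of Maziarz et al.\ grows quadratically with the depth of
  the rewritten node. Our bounds do not depend on the depth.
\item As in~\cite{BOG}, hashes of terms that were processed separately can be
  compared. Given the seed, our hash depends only on the equivalence class, and
  not on the history of edits.
\item Our hash is a fingerprint with a proved collision bound. We have no
  counterpart to the collision-free variant of~\cite{BOG}. We also do not
  maintain a table of all current hashes.
\end{itemize}

\subsection{Contributions}

Our main result is Theorem~\ref{thm:main}. It provides one hash function with a
static algorithm, a polylogarithmic data structure for local edits, and a data
structure for arbitrary edits whose exponent is conditionally optimal. To our
knowledge, these are the first sublinear update bounds for this equivalence.

Section~\ref{sec:defs} defines the edits and states the theorem.
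Section~\ref{sec:alg} presents the hash and the three algorithms.
Section~\ref{sec:correct} proves that the hash captures bisimilarity, and
Section~\ref{sec:lower} proves the lower bound.

\section{Definitions}\label{sec:defs}

\subsection{Term Forests and Bisimilarity}

\begin{definition}[term forest]
A \emph{term forest} is a finite collection of ordered rooted trees. Each node
is an abstraction with one child, an application with two children, a constant,
or a variable. Constants and variables are leaves. Each variable $o$ has a
\emph{binder} $\bd(o)$, which is an abstraction among its ancestors. The
\emph{symbol} of a node is its kind, together with its name if it is a constant.
\end{definition}

Thus ``variable'' always means a single occurrence. A node is \emph{below} $v$
if it lies in the subtree of $v$, including $v$ itself. We write $|v|$ for the
number of such nodes, and $d(v)$ for the number of abstractions strictly above
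$v$. The \emph{root path} of $v$ consists of $v$ and its ancestors. A variable
below $v$ is \emph{free in} $v$ if its binder is strictly above $v$. A node
without free variables is \emph{closed}.

The \emph{bracket sequence} of a forest lists its trees one after another in
depth-first order, with an opening and a closing bracket for each node. We write
$\pos(v)$ for the index of the opening bracket of $v$. Every subtree occupies an
interval of this sequence.

\begin{definition}[bisimilarity]
A relation between nodes is a \emph{bisimulation} if related nodes have the same
symbol, related $i$-th children for each $i$, and, when they are variables,
related binders. We write $\sim$ for the largest bisimulation. Nodes of
different forests are compared in the disjoint union.
\end{definition}

On terms without constants, this is the context-sensitive $\alpha$-equivalence
of~\cite{BOG}.

\subsection{Edits}

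Nodes are addressed by pointers. When a variable is created, it starts a new
\emph{group} or joins an existing group with the same binder. Groups serve only
as handles for editing and have no effect on $\sim$.

\begin{definition}[edits]\label{def:edits}
An \emph{edit} is one of the following operations. Its result must be a term
forest, so every variable must stay below its binder.
\begin{itemize}
\item[(E1)] Create or discard a tree consisting of one constant.
\item[(E2)] Turn a leaf into a given constant, or into a variable with a given
  binder.
\item[(E3)] Insert directly above a node $v$ an application whose other child,
  left or right, is a new constant. Or perform the inverse.
\item[(E4)] Insert directly above a node $v$ an abstraction that binds nothing.
  Or perform the inverse.
\item[(E5)] Exchange two disjoint subtrees, with roots $u$ and $v$. Either may
  be a whole tree.
\item[(E6)] Give all variables of one group a new common binder.
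\end{itemize}
The \emph{local} edits are (E1)--(E3), (E4) when $v$ is closed, and (E5) when
the same abstractions lie strictly above $u$ and $v$.
\end{definition}

\begin{observation}
Local edits express the following operations.
\begin{itemize}
\item Replacing any subterm of size $s$ by a given term of size $s'$ takes
  $O(s+s')$ local edits. Both terms may be open. Turn the old variables into
  constants, shrink the subterm to a leaf, grow the new tree, and set its
  variables.
\item Forming the application of two trees takes two local edits. Abstracting a
  tree over $k$ given leaves takes $k+1$.
\item Consider a fixed rewrite rule without abstractions in which each
  metavariable occurs once on each side, such as $(X\,Y)\,Z\to X\,(Y\,Z)$.
  Applying it takes $O(1)$ local edits, whatever the matched subterms are. Grow
  the right-hand pattern next to the redex, exchange the matched subterms into
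  it, and remove the left-hand pattern.
\end{itemize}
\end{observation}

Fix a power of two $N=2^L\ge2$ that bounds the number of nodes of every forest
considered. Fix a prime $p>N$ such that the symbols have distinct nonzero codes
in $\F_p$. We work on a word RAM on which an element of $\F_p$ occupies $O(1)$
words, and addition and multiplication in $\F_p$ take constant time.

\begin{theorem}[main theorem]\label{thm:main}
There is a function $\hash_\sigma$ from nodes to $\F_p$, depending on a random
seed $\sigma$ of $O(1)$ words, with the following properties.
\begin{enumerate}
\item Let $u$ and $v$ be nodes of any two forests. If $u\sim v$, then
  $\hash_\sigma(u)=\hash_\sigma(v)$ for every $\sigma$. Otherwise the hashes
  agree with probability at most $5N/(p-1)$.
\item All hashes of a forest with $n$ nodes can be computed in $O(n)$ time.
\item There is a data structure that performs a local edit in $O(\log^2N)$ time
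  and returns the current hash of a given node in $O(\log^3N)$ time.
\item There is a data structure that performs any edit in $O(\sqrt N\log N)$
  time and returns the current hash of a given node in $O(\sqrt N\log^2N)$ time.
\end{enumerate}
In parts 3 and 4 the forest is initially empty, the operations are chosen
independently of $\sigma$, and the bounds are expected and amortized.
\end{theorem}

\section{Hashing Through Anchors}\label{sec:alg}

The seed consists of a uniform integer $r\in\{N,\dots,2N-1\}$ and uniform
elements $\alpha,\beta,\gamma,\xi\in\F_p\setminus\{0\}$, all independent. We
store $\alpha^{-1}$ and $\beta^{-1}$ with it.

\subsection{Chains, Levels and Anchors}

\begin{definition}[chain]
If $u$ is not closed, let $b(u)$ be the lowest binder of a variable free in $u$.
The \emph{chain} of $u$ is the sequence $u,b(u),b(b(u)),\dots$, which ends at a
closed node.
\end{definition}

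\begin{lemma}\label{lem:chain}
The binder of every variable free in $u$ lies on the chain of $u$.
\end{lemma}
\begin{proof}
If the binder is not $b(u)$, it is strictly above $b(u)$. The variable is then
free in $b(u)$, and we conclude by induction on the length of the chain.
\end{proof}

\begin{definition}[level]
The \emph{level} of a node is
$\ell(v)=\lfloor\log_2(|v|\,r/N)\rfloor\in\{0,\dots,L\}$. The \emph{binding
level} of a variable $o$ is $\ell(\bd(o))$. The \emph{spine} of $c$ is the set
of nodes below $c$ that have level $\ell(c)$.
\end{definition}

Levels do not decrease towards the root. Every node on the spine of $c$ has size
greater than $|c|/2$, so no two of these nodes have disjoint subtrees. Hence the
spine is a downward path starting at $c$.

\begin{definition}[anchors]
For $\ell(u)\le i\le L$, let $z_i(u)$ be the highest node of level at most $i$
on the chain of $u$. The distinct nodes $z_i(u)$ are the \emph{anchors} of $u$.
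We write $\tp(u)=z_{\ell(u)}(u)$.
\end{definition}

There is one anchor for each level that occurs on the chain. If $a$ lies on the
chain of $u$, then $\tp(a)$ is the anchor of $u$ of level $\ell(a)$, and $a$
lies on its spine. The next lemma lets us find anchors without following the
chain.

\begin{lemma}\label{lem:anchor}
The node $z_i(u)$ is the lowest node on the root path of $u$ that has no free
variable of binding level at most $i$.
\end{lemma}
\begin{proof}
Let $z=z_i(u)$. Either $z$ is closed or $\ell(b(z))>i$, so $z$ has no such
variable. Now let $x\ne z$ lie on the path from $u$ to $z$. There are
consecutive chain nodes $y$ and $b(y)$ on this path such that $y$ is below $x$
and $b(y)$ is strictly above $x$. Some variable below $y$ is bound by $b(y)$. It
is free in $x$ and has binding level at most $i$.
\end{proof}

\subsection{The Hash Function}

\begin{definition}[hash]
Regard $\alpha,\beta,\gamma,\xi$ as indeterminates. For a node $c$ with
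$c=\tp(c)$ and a node $v$ below $c$, put
\[
W_c(v)=\begin{cases}
 \code(v) & \text{if $v$ is not a variable,}\\
 \gamma\,\beta^{d(a)-d(c)} & \text{if $a=\bd(v)$ is below $c$,}\\
 \gamma^{2+\ell(a)}\beta^{d(a)-d(\tp(a))} & \text{if $a=\bd(v)$ is strictly above $c$,}
\end{cases}
\]
where $\code(v)$ is the code of the symbol of $v$. Define polynomials over
$\F_p$ by
\[
 F(c)=\sum_{v\text{ below }c}\alpha^{\pos(v)-\pos(c)}\,W_c(v),
 \qquad
 P(u)=|u|+\sum_{c\text{ anchor of }u}\xi^{1+\ell(c)}F(c).
\]
Then $\hash_\sigma(u)$ is the value of $P(u)$ at the seed.
\end{definition}

\begin{theorem}[correctness of the hash]\label{thm:correct}
For every $r$, we have $u\sim v$ if and only if $P(u)=P(v)$ as polynomials.
\end{theorem}

The proof is in Section~\ref{sec:correct}. The total degree of $P(u)$ is at most
$(2N-1)+(N-1)+(L+2)+(L+1)\le5N$. A nonzero polynomial of total degree $D$
vanishes at a uniform point of $(\F_p\setminus\{0\})^4$ with probability at most
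$D/(p-1)$~\cite{Schwartz}. This gives part~1 of Theorem~\ref{thm:main}.

Both data structures evaluate the hash by the same formula. Put
\[
 C(c)=\sum_{\substack{v\text{ below }c\\ v\text{ not a variable}}}\alpha^{\pos(v)}\code(v),
 \qquad
 \omega(o)=\alpha^{\pos(o)}\beta^{d(\bd(o))}.
\]
Let $c_1,\dots,c_k$ be the anchors of $u$ from top to bottom, and let $o$ be a
variable below $c_i$ with binder $a$. By Lemma~\ref{lem:chain}, either $a$ is
below $c_i$, or $a$ is a chain node strictly above $c_i$. In the second case
$\tp(a)=c_j$ for some $j<i$. Let $S_{ii}$ be the sum of $\omega(o)$ over the
variables of the first kind, and $S_{ij}$ the sum over those of the second kind
with $\tp(a)=c_j$. Then
\begin{equation}\label{eq:F}
 \alpha^{\pos(c_i)}F(c_i)=C(c_i)+\gamma\beta^{-d(c_i)}S_{ii}
 +\sum_{j<i}\gamma^{2+\ell(c_j)}\beta^{-d(c_j)}S_{ij}.
\end{equation}
The sum to which $o$ contributes can be recognized from the level of $a$ or from
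its position:
\begin{equation}\label{eq:S}
\begin{aligned}
 o\text{ contributes to }S_{ii}&\iff \ell(a)\le\ell(c_i)\iff\pos(c_i)\le\pos(a),\\
 o\text{ contributes to }S_{ij}&\iff \ell(a)=\ell(c_j)\iff\pos(c_j)\le\pos(a)<\pos(c_{j+1}).
\end{aligned}
\end{equation}
Section~\ref{sec:local} uses levels, and Section~\ref{sec:general} uses
positions.

\subsection{Hashing a Fixed Forest}

We prove part~2 of Theorem~\ref{thm:main}. First compute $b$, by the usual
method for nested loops~\cite{Tarjan}. Process the abstractions in postorder.
For each variable $o$ bound by the current abstraction $a$, repeatedly find the
lowest node $x$ on the root path of $o$ for which $b(x)$ is unassigned, and set
$b(x)=a$. Stop when $x=a$. Lower binders are processed first, so the assignments
are correct. Each assignment contracts a node into its parent. We thus perform
$O(n)$ union and find operations along a tree known in advance, which take
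$O(n)$ time~\cite{GT}.

Sizes, levels and all required powers are tabulated in $O(n)$ time. Going
top-down, $\tp(v)$ equals $\tp(b(v))$ if $b(v)$ exists and has level $\ell(v)$,
and equals $v$ otherwise. For each abstraction $a$ put
\[
 U(a)=\sum_{\bd(o)=a}\alpha^{\pos(o)},\qquad
 \tau(a)=\gamma^{2+\ell(a)}\beta^{d(a)-d(\tp(a))}.
\]
With $a$ ranging over the abstractions and $o$ over the variables below $c$,
\[
 \alpha^{\pos(c)}F(c)=C(c)+\gamma\beta^{-d(c)}\sum_a\beta^{d(a)}U(a)
 +\sum_o\alpha^{\pos(o)}\tau(\bd(o))-\sum_a\tau(a)U(a).
\]
These are subtree sums of terms that do not depend on $c$, so one bottom-up pass
gives every $F(c)$. Finally, the anchors of $v$ are those of $b(v)$, if it
exists, together with $v$ itself if $v=\tp(v)$. One top-down pass gives every
hash.\qed

\subsection{Local Edits}\label{sec:local}

We use the dynamic trees of Sleator and Tarjan~\cite{ST83,ST85} in the following
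form. In a \emph{charge forest} every node has an integer charge, and its
\emph{value} is the total charge in its subtree. In $O(\log N)$ amortized time
one can link, cut, change a charge, read a value, or find a lowest common
ancestor. In the same time one can find the lowest or highest node on a root
path whose value is at most, or at least, a given number. Indeed, each update
adds one number to all values on a root path, and the searches are guided by
path minima and maxima.

\paragraph{Data structures.}
Each abstraction has a list of its variables. Each variable $o$ records its
binding level and the number $\delta(o)=d(o)-d(\bd(o))$. We also keep three
structures.
\begin{enumerate}
\item A charge forest with all charges equal to $1$. Its values are the sizes.
\item For each $i\le L$, a charge forest $G_i$. Every variable of recorded
  binding level at most $i$ adds $+1$ to its own charge and $-1$ to that of its
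  binder. The value of $v$ is then the number of such variables free in $v$.
\item A balanced search tree over the bracket sequence. A node of this tree
  represents an interval. It stores the length $m$ of the interval, the number
  $e$ of opening minus closing brackets of abstractions in it, and
  $\alpha^m,\beta^e$. It also stores the sum of $\alpha^{\pos(v)}\code(v)$ over
  the non-variables that open in the interval. Finally, for each $j\le L$, it
  stores the sum of $\alpha^{\pos(o)}\beta^{d(o)-\delta(o)}$ over the variables
  of recorded binding level $j$ that open there. Here $\pos$ and $d$ are counted
  from the start of the interval.
\end{enumerate}
When two intervals are concatenated, each sum of the right one is multiplied by
the $\alpha^m$, or the $\alpha^m\beta^e$, of the left one. A node of the search
tree is therefore recomputed from its children in $O(1)$ time per sum. Splits,
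joins and interval queries take $O(\log^2N)$ time.

\paragraph{Queries.}
By Lemma~\ref{lem:anchor}, $z_i(u)$ is the lowest node of value $0$ on the root
path of $u$ in $G_i$. So all anchors are found in $O(\log^2N)$ time.
By~\eqref{eq:S}, one interval query for the subtree of $c_i$ gives $C(c_i)$ and
all the sums $S_{ij}$. Formula~\eqref{eq:F} then yields the hash in
$O(\log^3N)$ total time.

\paragraph{Edits.}
A local edit leaves $\delta(o)$ unchanged for every variable other than the leaf
set by (E2). For (E4) this holds because $v$ is closed, and for (E5) because no
depth $d$ changes. If we leave the recorded levels alone for the moment, the
edit takes $O(1)$ operations on the search tree and on each of the $L+2$ charge
forests. This is $O(\log^2N)$ time.

It remains to correct the recorded levels. A local exchange does not change the
size of any abstraction, since an abstraction strictly above one of the two
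subtrees contains both. Thus sizes of existing abstractions change only under
(E3) and (E4). They change by at most $2$, and only along one root path. An
abstraction whose level changes has a size within $2$ of one of the thresholds
$2^jN/r$. Sizes on a root path are distinct, so there are $O(1)$ candidates per
threshold. We find them all in $O(\log^2N)$ time.

An abstraction has size at least $2$, so its size changes by a factor of at most
$2$, and its level by at most $1$. Correcting one of its variables therefore
affects one forest $G_i$, and two sums in each of $O(\log N)$ nodes of the
search tree. This takes $O(\log N)$ time. The following lemma completes the
proof of part~3 of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:shift}
For a fixed forest and a fixed local edit, the expected number of variables
whose recorded level must be corrected is at most $24(L+1)$.
\end{lemma}
\begin{proof}
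Let $1\le s<N$. Sizes $s$ and $s+1$ have different levels only if
$sr/N<2^j\le(s+1)r/N$ for some integer $j$. This forces $s<2^j<2(s+1)\le4s$,
which leaves at most two values of $j$. For each of them, $r$ must lie in an
interval of length
\[
 \frac{2^jN}{s}-\frac{2^jN}{s+1}<\frac{2N}{s}.
\]
Such an interval contains at most $3N/s$ integers. So the levels differ with
probability at most $6/s$.

For an abstraction $a$ whose size changes, let $s_a$ be the smaller of its two
sizes. Its level changes with probability at most $12/s_a$. These abstractions
are nested, so those with $2^j\le s_a<2^{j+1}$ together bind fewer than
$2^{j+1}$ variables. Each $j\le L$ therefore contributes at most $24$ to the
expectation.
\end{proof}

\subsection{Arbitrary Edits}\label{sec:general}

An arbitrary edit may change $\delta(o)$, or the binding level, for almost all
variables. We now record neither. We use instead the following structure, which
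is constructed in Appendix~\ref{sec:appendix}.

\begin{lemma}[rectangle sums]\label{lem:rect}
Consider a sequence of $O(N)$ tokens and a set of ordered pairs of tokens, each
token lying in at most one pair. Every token $t$ has two multipliers in $\F_p$.
Let $X(t)$ and $Y(t)$ be the products of the first and of the second multipliers
of the tokens before $t$. Each of the following operations can be supported in
$O(\sqrt N)$ expected time:
\begin{itemize}
\item insert or delete a pair or an unpaired token;
\item move an interval to another place in the sequence;
\item given intervals $I$ and $J$, return the number of pairs
  $(s,t)\in I\times J$ and the sum of $X(s)Y(t)$ over them.
\end{itemize}
\end{lemma}

\paragraph{Sums.}
We take as tokens the brackets and one \emph{port} for each variable. The ports
are placed directly after the opening bracket of the binder, with the ports of
each group adjacent. The opening bracket of a variable is paired with its port.
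The first multiplier is $\alpha$ for brackets and $1$ for ports. The second is
$\beta$ for the opening bracket of an abstraction, $\beta^{-1}$ for its closing
bracket, and $1$ otherwise. The pair of a variable $o$ then has weight
$\beta\,\omega(o)$.

Every edit takes $O(1)$ operations of Lemma~\ref{lem:rect}. In particular, (E6)
moves one interval of ports. By~\eqref{eq:S}, each $S_{ij}$ takes one rectangle
query. We keep the charge forest of sizes and the search tree from
Section~\ref{sec:local}, without the sums over variables. They supply $|v|$,
$\pos(v)$, $d(v)$ and $C(v)$.

\paragraph{Anchors.}
For a downward path $\pi$, let $z(\pi)$ be the lowest node of $\pi$ that has no
free variable bound on $\pi$. The first node of $\pi$ always qualifies. By
Lemma~\ref{lem:anchor}, $z_i(u)=z(\pi)$, where $\pi$ consists of the nodes of
level at most $i$ on the root path of $u$.

\begin{lemma}\label{lem:compose}
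Let $\pi$ consist of a path $\pi_1$ followed by a path $\pi_2$. If no variable
below $z(\pi_2)$ is bound on $\pi_1$, then $z(\pi)=z(\pi_2)$. Otherwise
$z(\pi)=z(\pi_1)$.
\end{lemma}
\begin{proof}
The nodes of $\pi_2$ strictly below $z(\pi_2)$ have free variables bound on
$\pi_2$, so they do not qualify. In the first case $z(\pi_2)$ qualifies. In the
second case, the variable in question is free in $z(\pi_2)$ and in all higher
nodes of $\pi_2$, so no node of $\pi_2$ qualifies. A node of $\pi_1$ has no free
variable bound on $\pi_2$, so it qualifies for $\pi$ exactly when it qualifies
for $\pi_1$.
\end{proof}

The test in the lemma is one rectangle query. Here $I$ is the interval of
$z(\pi_2)$, and $J$ runs from the opening bracket of the first node of $\pi_1$
to that of the first node of $\pi_2$.

We keep one more copy of the forest as a dynamic tree. Such a structure
represents downward paths by binary trees, and each operation recomputes
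$O(\log N)$ of their nodes, amortized~\cite{ST85}. In each such node we store
the first node of the subpath it represents and the value of $z$ on that
subpath. By Lemma~\ref{lem:compose}, a link, a cut or a query for $z(\pi)$ takes
$O(\log N)$ amortized rectangle queries.

\paragraph{Edits.}
We must ensure that an edit does not invalidate the stored values of $z$. We
\emph{mark} $O(1)$ nodes:
\begin{itemize}
\item for (E2) and (E6), the old and the new binder, where they exist;
\item for (E1), (E3) and (E4), the nodes inserted or removed, and $v$ in the
  last two cases;
\item for (E5), the nodes $u$ and $v$ and their lowest common ancestor $w$, if
  it exists.
\end{itemize}
We cut all edges at marked nodes in the copy, update the other structures, and
then link the required edges. Throughout, $z$ refers to the actual term forest.
While the edges are cut, every stored path either is a single node, whose value
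of $z$ cannot change, or avoids the marked nodes.

Let $\pi$ avoid the marked nodes. It is a downward path both before and after
the edit. The value $z(\pi)$ depends only on the variables bound on $\pi$, their
binders, and which nodes of $\pi$ they lie below. Edits other than (E5) change
none of this. For (E5), nothing changes if $\pi$ lies in one of the exchanged
subtrees. Otherwise, only a variable in one of these subtrees could be affected.
If such a variable is bound on $\pi$, its binder is above both $u$ and $v$,
since the edit respects scope. So $w$ exists and $\pi$ contains an ancestor of
$w$. As $\pi$ avoids $w$, it contains no node below $w$. Both before and after
the exchange, the variable therefore lies below exactly those nodes of $\pi$
that are above $w$. Hence $z(\pi)$ is unchanged.

An edit thus takes $O(\log N)$ amortized operations of Lemma~\ref{lem:rect}. A
hash query takes $O(\log^2N)$ of them, for the $O(\log N)$ anchors and the
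$O(\log^2N)$ sums. This proves part~4 of Theorem~\ref{thm:main}.\qed

\section{Correctness Proofs}\label{sec:correct}

We prove the two directions of Theorem~\ref{thm:correct} separately. In two
subtrees of the same shape, we say that nodes at the same position
\emph{correspond}.

\begin{lemma}\label{lem:bisim}
Let $u\sim v$. Then their subtrees have the same shape and symbols, and
corresponding nodes are bisimilar. Moreover, their chains have the same length
and are bisimilar entry by entry.
\end{lemma}
\begin{proof}
The first claim follows by induction on $|u|$. In particular, bisimilar nodes
have equal sizes. Corresponding variables have bisimilar binders, which
therefore have equal sizes too. A variable below $u$ is free in $u$ exactly when
its binder is larger than $u$, and $b(u)$ is the smallest such binder. So $u$ is
closed exactly when $v$ is. If they are not closed, a variable below $u$ bound
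by $b(u)$ corresponds to a variable bound by $b(v)$. Hence $b(u)\sim b(v)$, and
we repeat the argument along the chains.
\end{proof}

\begin{lemma}
If $u\sim v$, then $P(u)=P(v)$.
\end{lemma}
\begin{proof}
We have $|u|=|v|$. Levels depend only on sizes, so by Lemma~\ref{lem:bisim} the
anchors of $u$ and $v$ form bisimilar pairs $c\sim c'$ of equal level. It
suffices to show that corresponding variables below $c$ and $c'$ have the same
weight. Their binders $a$ and $a'$ are bisimilar and have the same size.

If this size is at most $|c|$, the binders are below $c$ and $c'$. They are
ancestors of the same size of corresponding nodes, so they correspond. Hence
$d(a)-d(c)=d(a')-d(c')$.

Otherwise both variables are free. We have $\ell(a)=\ell(a')$, and
$\tp(a)\sim\tp(a')$ by Lemma~\ref{lem:bisim}. The node $a$ is the only node of
its size on the spine of $\tp(a)$, and likewise for $a'$. So $a$ and $a'$
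correspond below $\tp(a)$ and $\tp(a')$, and the exponents of $\beta$ agree.
\end{proof}

\begin{lemma}
If $P(u)=P(v)$, then $u\sim v$.
\end{lemma}
\begin{proof}
The weights in $F(c)$ are nonzero and are multiplied by distinct powers of
$\alpha$, so $F(c)\ne0$. Compare the coefficients of the powers of $\xi$. Since
$p>N$, we get $|u|=|v|$. We also find that the anchors $c_1,\dots,c_k$ of $u$
and $c'_1,\dots,c'_k$ of $v$, listed from top to bottom, agree in number and in
levels, and that $F(c_i)=F(c'_i)$.

We prove $c_i\sim c'_i$ by induction on $i$. The nonzero coefficients of the
powers of $\alpha$ list the weights in preorder. A weight determines the symbol
of its node, and the symbols in preorder determine the tree. So the subtrees of
$c_i$ and $c'_i$ have the same shape and symbols, and corresponding nodes have
equal weights. Take corresponding variables with binders $a$ and $a'$.

If the exponent of $\gamma$ is $1$, the binders are below $c_i$ and $c'_i$. The
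exponent of $\beta$ identifies each among the abstractions on the path to the
variable. Hence $a$ and $a'$ correspond.

Otherwise both variables are free, and $\ell(a)=\ell(a')$. By
Lemma~\ref{lem:chain}, there is a $j<i$ with $\tp(a)=c_j$ and $\tp(a')=c'_j$. By
induction $c_j\sim c'_j$, so their spines occupy the same positions. The
exponent of $\beta$ identifies $a$ among the abstractions on the spine of $c_j$,
and likewise $a'$. Thus $a$ and $a'$ correspond below $c_j$ and $c'_j$, and
$a\sim a'$ by Lemma~\ref{lem:bisim}.

It follows that $\sim$, together with the pairs of corresponding nodes below
$c_i$ and $c'_i$, is a bisimulation. This completes the induction. Finally, $u$
and $v$ have equal sizes and lie on the spines of $c_k\sim c'_k$. They therefore
correspond, and $u\sim v$.
\end{proof}

\section{A Conditional Lower Bound}\label{sec:lower}

The online matrix-vector (OMv) conjecture has the following consequence, proved
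by Henzinger, Krinninger, Nanongkai and Saranurak~\cite{HKNS}. Suppose that an
algorithm receives a Boolean $m\times m$ matrix $M$, followed by $m$ pairs of
Boolean vectors $(x,y)$. It must output the Boolean product $x^{\mathsf T}My$
before it sees the next pair. Then, for every $\varepsilon>0$, it cannot run in
total time $O(m^{3-\varepsilon})$ with error probability at most $1/3$.

\begin{theorem}\label{thm:lower}
Assume the OMv conjecture, and let $0<\varepsilon<1/2$. No data structure
supports the edits (E1)--(E6) and queries ``is $u\sim v$?'' in expected
amortized time $O(N^{1/2-\varepsilon})$, with each answer correct with
probability at least $2/3$.
\end{theorem}
\begin{proof}
Build a term that begins with two nested abstractions $a$ and $a'$. They have
different sizes, so $a\not\sim a'$. All variables are initially bound by $a$ and
are divided into groups $g_0,\dots,g_m$. For each row $i$, let $R_i$ be a
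left-nested application of $m$ variables. Its $j$-th variable belongs to $g_j$
if $M_{ij}=1$, and to $g_0$ otherwise. Let $R'_i$ have the same shape, with all
variables in $g_0$. Let $T$ and $T'$ be left-nested applications of $m$ copies
of one constant. The body of the term is an application of all the $R_i$, all
the $R'_i$, $T$ and $T'$. The term has $O(m^2)$ nodes and is built with $O(m^2)$
edits, so we take $N=\Theta(m^2)$.

Given $(x,y)$, rebind each nonempty group $g_j$ with $y_j=1$ to $a'$. For each
$i$ with $x_i=1$, exchange $R_i$ with the $i$-th of the original leaves of $T$,
and $R'_i$ with that of $T'$. Now $T$ and $T'$ have the same shape and symbols,
and all variables of $T'$ are bound by $a$. So $T\sim T'$ exactly when no
variable of $T$ is bound by $a'$, that is, when $x^{\mathsf T}My=0$. Ask this
query and undo the edits.

The whole computation uses $O(m^2)$ operations and has expected time
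$O(m^{3-2\varepsilon})$. Run $O(\log m)$ independent copies, answer by majority,
and stop if the time exceeds a large constant multiple of its expected bound.
This contradicts the statement above.
\end{proof}

\section{Related and Future Work}

The closest works are~\cite{BOG} and~\cite{Maziarz}, which we discussed in the
introduction.

\paragraph{Static Algorithms for Terms.}
The efficient algorithm of~\cite{BOG} restarts at subterms that are closed, or
that it has closed by substitution. Its analysis rests on the halving of sizes,
as does that of Hopcroft's algorithm~\cite{Hopcroft}. Anchors adapt this idea,
with restart points that can be found in a changing term. The function $b$
describes loop nesting in the sense of Tarjan~\cite{Tarjan}, and chains are
close to the abstraction prefixes of Grabmayer and Rochel~\cite{GR}. Condoluci,
Accattoli and Sacerdoti Coen~\cite{CAS} compare two shared terms in linear time.
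The note~\cite{purple} treats the static problem for ordinary
$\alpha$-equivalence.

\paragraph{Dynamic Data Structures.}
Mehlhorn, Sundar and Uhrig~\cite{MSU} maintain sequences under equality tests.
Mauborgne~\cite{Mauborgne} adds regular trees incrementally to a maximally
shared store, and Deng et al.~\cite{Deng} maintain the bisimulation quotient of
a cyclic graph. Several of our tools are standard. Polynomial fingerprints go
back to Karp and Rabin~\cite{KR}, and balanced trees over bracket sequences are
Euler-tour trees~\cite{HK}. Randomly shifted geometric scales are familiar from
metric embeddings~\cite{FRT}. Lemma~\ref{lem:rect} is a weighted version, for
sequences, of Frederickson's two-dimensional topology trees~\cite{Fred},
balanced as in skip lists~\cite{Pugh}.

\paragraph{Open Questions.}
Theorem~\ref{thm:lower} uses the edit (E6). We do not know whether (E1)--(E5)
admit polylogarithmic time without the locality restrictions. The first case to
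settle is the insertion of an abstraction above a subterm with many free
variables. We also do not know whether comparable bounds hold for a
deterministic, collision-free equivalence test.

\appendix
\section{Rectangle Sums}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:rect}]
During an operation, the sequence may be split into $O(1)$ \emph{pieces}. Give
each new token an independent random height, which is at least $j$ with
probability $2^{-j}$. The answers will not depend on the heights, so the
operations performed are independent of them.

\emph{Blocks.} Let $h=\lfloor L/2\rfloor$. For $h\le j\le L$, the
\emph{$j$-blocks} are obtained by cutting each piece in front of every token of
height at least $j$. The $(L+1)$-blocks are the pieces. The \emph{parts} of an
$h$-block are its tokens. For $j>h$, the parts of a $j$-block are the
$(j-1)$-blocks in it. Each block stores the list of its parts and the two
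products of its multipliers. Each part stores the block that contains it and its
two \emph{offsets}, the products of the multipliers that precede it in that
block.

\emph{Tables.} For $j$-blocks $B$ and $B'$ such that $B\times B'$ contains a
pair, we store an entry. It holds the number of these pairs and the sum of
$X(s)Y(t)$ over them, where $X$ is taken from the start of $B$ and $Y$ from the
start of $B'$. The entry belongs to two doubly linked lists, the \emph{row} of
$B$ and the \emph{column} of $B'$. It depends only on the contents of the two
blocks, and not on where they are in the sequence.

\emph{Updates.} Splitting a piece, joining two pieces, and inserting or deleting
a token or a pair each affect $O(1)$ blocks for every $j$, namely those at the
sites of the change. We process $j$ in increasing order. Delete the rows and
columns of the affected blocks, form the new blocks, and recompute their
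products and the offsets of their parts. Then rebuild the row of each new block
by scanning the rows of its parts. Multiply each sum found by the two relevant
offsets, and add the sum and the count to an accumulator at the $j$-block that
contains the other part. For $j=h$, scan the pairs of the tokens instead.
Columns are rebuilt in the same way, with an entry between two new blocks
created only once.

\emph{Cost.} For $j=h$, the work is linear in the lengths of the affected
blocks, old and new. Its expectation is $O(2^h)=O(\sqrt N)$. Let $m_j$ be the
number of $j$-blocks, so that $\mathbb E[m_j]=O(1+N/2^j)$. For $h<j\le L$, the
work for a block is $O(m_{j-1})$ times its number of parts. Condition on the
$(j-1)$-blocks. Each boundary between them inside a piece is also a boundary of
$j$-blocks with probability $1/2$, independently. The block at a given site
therefore has $O(1)$ parts in conditional expectation, and the expected work is
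$O(1+N/2^j)$. For $j=L+1$ the work is $O(m_L^2)$. This has expectation $O(1)$,
because $m_L$ is at most a constant plus a binomial variable of constant mean.
The total over all $j$ is $O(\sqrt N)$.

Moving an interval takes $O(1)$ splits and joins. For a query, split at the
endpoints of $I$ and $J$, so that both are unions of pieces. Add up the $O(1)$
relevant entries for $(L+1)$-blocks, multiplying each sum by the products of the
multipliers of the preceding pieces. Then join the pieces again.
\end{proof}

\end{document}
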